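# Accelerated Learning Under Adversarially Switched Regressors

Claude

*Autonomous unpublished manuscript*

## Abstract

Momentum-based parameter tuners can be made stable under adversarial regressors and accelerated under constant ones. We ask whether learning can stay accelerated while the adversary is acting. Each round supplies one value and one gradient of an unlabeled loss, and all losses vanish at the true parameter.

For noise-free multi-output linear regression the answer is yes. A parameter-free tuner that orthogonalizes against past gradients is stable for all regressors. Once a Hessian with condition number $\kappa$ has appeared $n$ times, the parameter error has fallen by the Chebyshev factor for $n$ undisturbed steps, however many adversarial rounds came in between. For every switching pattern whose condition numbers are at least $576$, this tuner has the best dimension-free rate of any deterministic method, up to a universal factor in the exponent. This includes methods that know the pattern in advance. In particular, arbitrary switching among $K\le\kappa$ such Hessians costs $\Theta(\sqrt{K\kappa}\log(1/\epsilon))$ rounds.

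For general smooth strongly convex losses there is a threshold. Nesterov's order $\sqrt\kappa$ is attainable when one loss occupies a fixed fraction $p>1/2$ of the rounds. At $p=1/2$, deterministic methods need $\Omega(\sqrt{\kappa\log\kappa})$ rounds in high dimension, and switching among $\log_2\kappa$ losses forces $\Omega(\kappa)$.

## 1 Introduction

On a fixed smooth loss with condition number $\kappa$, momentum reduces the number of gradient steps from order $\kappa$ to order $\sqrt\kappa$, and this is optimal (Nemirovsky, 1992; Nesterov, 2018). In adaptive control and continual learning the loss is not fixed. The true parameter stays put, but the regressors through which it is observed change, possibly in response to the learner.

Gaudio et al. (2021) addressed this setting with a discrete time version of the high order tuner of Morse (1992). They proved stability for arbitrary regressors and a nearly optimal accelerated rate for constant regressors. The two guarantees concern different gains. In their notation, stability is proved for $\gamma\beta<1/16$, while acceleration uses $\gamma\beta=1/(1+\mu)$. The accelerated guarantee also ends as soon as the regressor changes.

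Later work proved exponential convergence of high order tuners under persistent excitation (Cui and Annaswamy, 2022). Gibson et al. (2024) argue that acceleration cannot be expected for time-varying costs without further assumptions. Indeed, gradient descent is optimal when the gradients are constrained only by their relation to the minimizer (Guille-Escuret et al., 2022). Pasechnyuk-Vilensky and Takáč (2026) study the sensitivity of Chebyshev methods to variation of the Hessian.

Several related models involve many losses. In semi-random linear systems an adversary adds consistent equations, but the whole system is available at each step (Jambulapati et al., 2023). The same is true of the losses in aligned multi-objective optimization (Efroni et al., 2025). Lin and Zhang (2026) accelerate the minimization of a piecewise smooth function with unknown pieces, where the oracle returns the active piece. In our setting the adversary decides which loss answers each query.

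We show that in linear regression the property that produces acceleration is recurrence of a regressor. Its appearances need not be consecutive, regular, frequent or recognized. To our knowledge, the best previous guarantee under arbitrary insertions was the gradient descent bound of order $\kappa$ appearances. Table 1 summarizes the results.

**Table 1.** Rounds needed to divide the squared parameter error by four, for deterministic methods, large $\kappa$ and high dimension. Each loss named in the second column has condition number at most $\kappa$.

| Losses | Sequence | Number of rounds | Result |
|---|---|---|---|
| Regression | One loss among arbitrarily many others | $\Theta(\sqrt\kappa)$ appearances | Theorems 3, 6 |
| Regression | $K\le\kappa$ losses in any order | $\Theta(\sqrt{K\kappa})$ | Corollary 7 |
| Convex | One loss in a fraction $p>1/2$ of rounds | $O(\sqrt\kappa/(2p-1))$ | Theorem 5 |
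| Convex | $K$ losses in any order, $K$ fixed | $\Omega(\sqrt\kappa\,(\log\kappa)^{(K-1)/2})$ | Theorem 8 |
| Convex | $\log_2\kappa$ losses in any order | $\Theta(\kappa)$ | Theorem 8 |

The contributions are (i) a Chebyshev rate that no number of inserted rounds can degrade, (ii) matching upper and lower exponents for switching patterns in regression, (iii) an accelerated tuner for convex losses that tolerates any fixed minority of adversarial rounds, and (iv) lower bounds showing that this majority condition is sharp and that regression is easier than the general convex problem.

## 2 Problem setting

Rounds are indexed by $k=0,\dots,T-1$. A method chooses $\theta_k\in\mathbb R^N$ from the earlier answers and receives $L_k(\theta_k)$ and $\nabla L_k(\theta_k)$. After $T$ rounds it reports an estimate $\hat\theta$.

Every loss is convex, differentiable and nonnegative, and $L_k(\theta^*)=0$ for one unknown $\theta^*$. The adversary may choose $L_k$ after seeing $\theta_k$. We place the initial estimate at the origin and write
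$$R=\|\theta^*\|,\qquad \tilde\theta_k=\theta_k-\theta^*,\qquad V_k=\|\tilde\theta_k\|^2 .$$
Norms are Euclidean or spectral, and $\|v\|_H^2=v^THv$.

In linear regression the regressor $\phi_k$ is a matrix with $N$ rows, the output is $y_k=\phi_k^T\theta^*$, and
$$L_k(\theta)=\tfrac12\|\phi_k^T\theta-y_k\|^2,\qquad H_k=\nabla^2L_k=\phi_k\phi_k^T .$$
No bound on $\phi_k$ is assumed. A singular matrix has condition number $\infty$.

**Definition.** A *pattern* is a partition of the rounds into sets $S_a$, together with numbers $\kappa_a\in[1,\infty]$. The regressors *follow* the pattern if, for each $a$, the Hessians $H_k$ with $k\in S_a$ are positive multiples of one matrix with condition number at most $\kappa_a$. For an interval $I$ of rounds, set
$$W(I)=\sum_a\frac{|S_a\cap I|^2}{\kappa_a},\qquad \Gamma=\max\sum_{I}\log\bigl(1+W(I)\bigr),\tag{1}$$
where the maximum is over all partitions of the rounds into intervals.

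Every regressor sequence follows some pattern. An unrestricted adversarial round is a singleton with $\kappa_a=\infty$. The positive multiples allow for time-varying scalar gains, as in the main experiments of Gaudio et al. (2021).

**Remark.** A learner that can store and factor the regressors can solve for $\theta^*$ directly. As usual for accelerated rates, we count first-order queries and seek bounds that do not depend on $N$. Outputs are noise-free and arithmetic is exact.

## 3 Algorithms

### 3.1 An orthogonalized tuner for linear regression

For the squared loss, $\nabla L_k(\theta_k)^T\tilde\theta_k=2L_k(\theta_k)$. Each answer therefore reveals a hyperplane containing $\theta^*$, whichever regressor produced it. Algorithm 1 projects onto the intersection of these hyperplanes.

> **Algorithm 1.** Set $\theta_0=0$ and $\mathcal G_0=\{0\}$. In round $k$:
>
> 1. Receive $L_k(\theta_k)$ and $g_k=\nabla L_k(\theta_k)$.
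> 2. Let $d_k$ be the component of $g_k$ orthogonal to $\mathcal G_k$.
> 3. Set $\theta_{k+1}=\theta_k-2L_k(\theta_k)\,d_k/\|d_k\|^2$, or $\theta_{k+1}=\theta_k$ if $d_k=0$.
> 4. Set $\mathcal G_{k+1}=\mathcal G_k+\operatorname{span}(g_k)$.
>
> Report $\theta_T$. In the version with *memory $M$*, reset $\mathcal G$ to $\{0\}$ every $M$ rounds.

The update is classical. For a single output it is the orthogonalized projection algorithm of Goodwin and Sin (1984). For a constant regressor it is the minimal error method of Fridman (1963), which is a heavy ball method with Polyak step sizes (Goujaud et al., 2022). Rieger (2023) uses related projections for Kaczmarz sweeps. Our contribution is the analysis under switching.

### 3.2 A rewinding tuner for convex losses

For a general convex loss, an answer reveals only a half-space. Algorithm 2 has the structure of a high order tuner: a fast variable $\vartheta$ is followed by an averaging filter. It keeps the filter states $z_h$ on a stack, each with a claimed loss bound $b_h$, and discards a state when an answer refutes its claim.

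> **Algorithm 2.** The inputs are $\bar L$ and $\kappa$. Set $D=\lceil8\sqrt\kappa\rceil$, $\hat\theta=\vartheta=z_0=0$ and $b_0=0$. The stack $(z_1,b_1),\dots,(z_h,b_h)$ starts with height $h=0$. In round $k$:
>
> 1. Set $\beta=2/(h+2)$ and query $\theta_k=(1-\beta)z_h+\beta\vartheta$.
> 2. Form $\lambda(\theta)=L_k(\theta_k)+\nabla L_k(\theta_k)^T(\theta-\theta_k)$.
> 3. If $h\ge1$ and $\lambda(z_h)>b_h$, pop the top entry and end the round.
> 4. Otherwise let $\vartheta^+$ be the projection of $\hat\theta$ onto
> $$\{\theta:\ \lambda(\theta)\le0,\ \ (\hat\theta-\vartheta)^T(\theta-\vartheta)\le0\}.$$
> Push the entry
> $$z_{h+1}=(1-\beta)z_h+\beta\vartheta^+,\qquad b_{h+1}=(1-\beta)b_h+\tfrac12\bar L\beta^2\|\vartheta^+-\vartheta\|^2,$$
> and set $\vartheta\leftarrow\vartheta^+$.
> 5. If the height is now $2D$, set $\hat\theta\leftarrow\vartheta$ and empty the stack. This ends an *epoch*.
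>
> Report $\hat\theta$.

Step 4 is an accelerated level step in the sense of Lan (2015), with the projection of Haugazeau (1968). Backtracking on contradictory evidence comes from computation with faulty answers (Schulman, 1992; Feige et al., 1994).

## 4 Stability and asymptotic convergence

Stability requires no recurrence. All proofs are in the appendix.

**Theorem 1.** *For every regressor sequence, Algorithm 1, with or without resets, satisfies*
$$V_{k+1}-V_k\le-\frac{2L_k(\theta_k)}{\mathcal N_k},\qquad \mathcal N_k=1+\|\phi_k\|^2 .$$
*Hence $V_k\le R^2$ and $\sum_kL_k(\theta_k)/\mathcal N_k\le R^2/2$. If the regressors are bounded, then $L_k(\theta_k)\to0$.*

**Theorem 2.** *For every sequence of losses as in Section 2, the error $\|\hat\theta-\theta^*\|$ of Algorithm 2 never increases, and every query satisfies $\|\tilde\theta_k\|\le R$.*

## 5 Non-asymptotic accelerated convergence rates under switching

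We first state the main result for linear regression. The algorithm is given none of the quantities in it.

**Theorem 3.** *Run Algorithm 1 without resets on any regressor sequence.*

*(a) Suppose that in $n$ of the rounds before $T$, the Hessian is a positive multiple of one matrix with condition number at most $\kappa\in(1,\infty)$. With $C_n$ the Chebyshev polynomial of the first kind,*
$$\|\tilde\theta_T\|\le\frac{R}{C_n\!\left(\frac{\kappa+1}{\kappa-1}\right)}\le2\left(\frac{\sqrt\kappa-1}{\sqrt\kappa+1}\right)^nR .$$

*(b) If the regressors follow a pattern, then every interval $I=[s,t)$ satisfies*
$$V_t\le\frac{V_s}{1+W(I)}.$$
*Consequently $V_T\le e^{-\Gamma}R^2$.*

*(c) Suppose that in $n\ge1$ rounds the Hessian is a positive multiple of one matrix $H$, possibly singular. The average $\bar\theta$ of $\theta_k$ over these rounds satisfies*
$$\tfrac12\|\bar\theta-\theta^*\|_H^2\le\frac{\|H\|R^2}{2n^2}.$$

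The bound in (a) is that of $n$ steps of the Chebyshev iteration on an undisturbed problem, so the inserted rounds do not even change its constant. Part (b) shows that different regressors contribute additively, each through the square of its number of appearances. For a constant regressor, (c) gives loss $\epsilon$ in $O(1/\sqrt\epsilon)$ rounds, from the same algorithm that Theorem 1 proves stable.

**Remark (memory).** With memory $M$, each block of $M$ rounds is a fresh run, so (b) holds for intervals inside a block. Let $n_0=\lceil\sqrt\kappa\rceil$. Within a block, every $n_0$ appearances of the matrix in (a) halve $V$. There are thus at least $n/n_0-\lceil T/M\rceil$ halvings. If $n\ge pT$, storing $M\ge2n_0/p$ vectors gives at least $n/(2n_0)-1$ of them.

The mechanism needs neither exact repetition nor regressors of full rank.

**Proposition 4.** *Run Algorithm 1 without resets, and fix an interval $[s,t)$.*

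*(a) Let $H$ have condition number $\kappa<\infty$ and let $0\le\eta\le1/2$. Suppose that $n$ rounds of the interval satisfy $(1-\eta)H\preceq c_kH_k\preceq(1+\eta)H$ for some $c_k>0$. Then*
$$V_t\left(1+\frac{n^2}{6\kappa(1+2\eta^2n)}\right)\le V_s .$$

*(b) Let $H^{(1)},\dots,H^{(K)}$ be positive semidefinite, with norms at most $1$ and $\frac1K\sum_aH^{(a)}\succeq I/\kappa$. Suppose that the interval splits into $n$ windows, each containing positive multiples of all these Hessians, in any order and among any others. Then*
$$V_t\left(1+\frac{n^2}{4\kappa}\right)\le V_s .$$

Thus $O(\sqrt\kappa)$ appearances still halve $V$ under relative perturbations of size $\kappa^{-1/4}$. Part (b) is an accelerated rate under a recurring form of persistent excitation.

We now turn to general convex losses.

**Theorem 5.** *Suppose that $L_k=L$ in $n$ of the first $T$ rounds, where $L$ is $\bar L$-smooth and $\bar L/\kappa$-strongly convex. The other losses are arbitrary, subject to Section 2. Then Algorithm 2 satisfies*
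$$\|\hat\theta-\theta^*\|^2\le2^{\,1-(2n-T)/(2D)}R^2,\qquad D=\lceil8\sqrt\kappa\rceil .$$
*If $n\ge pT$ with $p>1/2$, then $T=O(\sqrt\kappa\log(2/\epsilon)/(2p-1))$ rounds give squared error at most $\epsilon R^2$.*

## 6 Lower bounds

The following results hold for all deterministic methods, with unlimited memory and computation. Queries are not restricted to the span of past gradients.

**Theorem 6.** *Fix a pattern on $T$ rounds with all $\kappa_a\ge576$, and let $N\ge2T+2$. For every deterministic method, which may depend on the pattern, there are a parameter $\theta^*\ne0$ and regressors following the pattern such that*
$$\|\hat\theta-\theta^*\|^2\ge e^{-1200\,\Gamma}R^2 .$$

Together with Theorem 3(b), this identifies $\Gamma$ as the minimax exponent of the pattern, up to a universal factor. Advance knowledge of the switching can improve the exponent by at most that factor.

**Corollary 7.** *Let $\kappa\ge576$, $1\le K\le\kappa$ and $0<\epsilon\le1/2$. Suppose the regressors switch arbitrarily among $K$ values whose Hessians have condition number at most $\kappa$. The dimension-free deterministic complexity of reaching squared error $\epsilon R^2$ is*
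$$\Theta\bigl(\sqrt{K\kappa}\,\log(1/\epsilon)\bigr).$$
*Algorithm 1 with memory $\lceil\sqrt{K\kappa}\rceil$ attains it. The lower bound holds even for a known cyclic order.*

In regression, the adversary therefore needs order $\kappa$ different losses to remove acceleration. For convex losses, logarithmically many suffice.

**Theorem 8.** *In each case below, for every deterministic method using $T$ rounds in sufficiently high dimension, there are $\theta^*\neq0$ and a sequence of losses with*
$$\|\hat\theta-\theta^*\|^2\ge R^2/2 .$$
*Every loss in the sequence is nonnegative, $6$-smooth and $6/\kappa$-strongly convex, and vanishes at $\theta^*$.*

*(a) The sequence contains at most $\log_2\kappa$ distinct losses, $\kappa\ge2^{17}$, and $T\le2^{-18}\kappa$.*

*(b) The sequence contains at most $K$ distinct losses, $\kappa$ is large enough in terms of $K$, and $T\le c_K\sqrt\kappa\,(\log\kappa)^{(K-1)/2}$. Here $c_K>0$ depends only on $K$.*

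Part (a) is tight, because gradient descent with step $1/6$ contracts the error by $1-1/\kappa$ in every round. In part (b) with $K=2$, one of the two losses occupies at least half of the rounds. Hence the $O(\sqrt\kappa)$ guarantee of Theorem 5 cannot be extended to $p=1/2$.

**Remark.** We do not know whether (b) is tight for $K\ge2$. We also do not know whether the rates of Theorem 3 can be attained with a number of stored vectors independent of $\kappa$.

# Appendix

**Organization of the appendix.** Appendix A records the geometry of the two algorithms. Appendices B, C and D prove the results of Sections 4, 5 and 6, respectively.

## A Preliminaries

**Lemma 9.** *Algorithm 1 without resets has mutually orthogonal increments, and*
$$\tilde\theta_i^T\tilde\theta_j=V_j\quad(i\le j),\tag{2}$$
$$\tilde\theta_i^TH_i\tilde\theta_j=0\quad(i<j),\tag{3}$$
$$\tilde\theta_i^TH_i\tilde\theta_i\le\|H_i\|\,(V_i-V_{i+1}).\tag{4}$$

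*Proof.* We claim that $\tilde\theta_k$ is the orthogonal projection of $\tilde\theta_0$ onto $\mathcal G_k^\perp$. If this holds at $k$, then
$$d_k^T\tilde\theta_k=g_k^T\tilde\theta_k=2L_k(\theta_k).$$
The update thus removes exactly the component of $\tilde\theta_k$ along $d_k$, which proves the claim at $k+1$. The vectors $d_k$ are mutually orthogonal by construction.

The spaces $\mathcal G_k$ are nested, which gives (2). For $i<j$ we have $H_i\tilde\theta_i=g_i\in\mathcal G_j$, which gives (3).

Inequality (4) is trivial if $L_i(\theta_i)=0$. Otherwise $d_i\ne0$ and $V_i-V_{i+1}=(2L_i(\theta_i))^2/\|d_i\|^2$. Now use $\|d_i\|^2\le\|g_i\|^2\le2\|H_i\|L_i(\theta_i)$. ∎

Relations (3) and (4) are unchanged if $H_i$ is multiplied by a positive number. By (3), the errors at all appearances of one Hessian are conjugate with respect to it, whatever happened in between.

**Lemma 10.** *Within an epoch of Algorithm 2, let $\rho=\|\hat\theta-\theta^*\|$. The projection in step 4 is well defined, and*
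$$\|\vartheta-\theta^*\|^2+\|\vartheta-\hat\theta\|^2\le\rho^2,\tag{5}$$
$$\|\vartheta^+-\hat\theta\|^2\ge\|\vartheta-\hat\theta\|^2+\|\vartheta^+-\vartheta\|^2.\tag{6}$$

*Proof.* We show by induction that $(\hat\theta-\vartheta)^T(\theta^*-\vartheta)\le0$, which is equivalent to (5). At the start of an epoch $\vartheta=\hat\theta$, so this holds.

Convexity gives $\lambda(\theta^*)\le L_k(\theta^*)=0$. The set in step 4 therefore contains $\theta^*$, and the optimality condition for the projection gives the claim for $\vartheta^+$. Inequality (6) restates the second constraint of that set at $\vartheta^+$. ∎

## B Stability proofs

*Proof of Theorem 1.* Apply (4) within the current block, and use $\|H_k\|=\|\phi_k\|^2\le\mathcal N_k$. Summing over $k$ gives the bound on the series. If $\mathcal N_k$ is bounded, the losses are summable and so tend to zero. ∎

*Proof of Theorem 2.* By (5), every value of $\vartheta$ in an epoch is within $\rho$ of $\theta^*$. The queries of that epoch and the next value of $\hat\theta$ are convex combinations of these values. ∎

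## C Non-asymptotic convergence rate proofs

### C.1 Proof of Theorem 3

**(a)** Let $H$ be the recurring matrix. Let $v_1,\dots,v_n$ be the errors at its appearances, in order, and set $v_{n+1}=\tilde\theta_T$. We may assume $v_{n+1}\neq0$.

Let $E$ be the span of these $n+1$ vectors. Let $A:E\to E$ be $H$ followed by orthogonal projection onto $E$. Then $A$ is symmetric, with spectrum in $[\|H\|/\kappa,\|H\|]$.

For $1\le i\le n$, let $E_i$ be the orthogonal complement in $E$ of $\operatorname{span}(v_{i+1},\dots,v_{n+1})$. These spaces increase with $i$, and (3) gives $Av_i\in E_i$.

By (2), the differences $v_j-v_{j+1}$ with $j\le i$ lie in $E_i$. Together with $v_{i+1},\dots,v_{n+1}$ they span $E$, so they span $E_i$. Hence $E_i\subseteq\operatorname{span}(v_1,\dots,v_{i+1})$, and $AE_i\subseteq E_{i+1}$ for $i<n$.

It follows that $A^iv_1\in E_i$, and so $A^iv_1\perp v_{n+1}$, for $1\le i\le n$. For any polynomial $P$ of degree at most $n$ with $P(0)=1$, relation (2) now gives
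$$\|v_{n+1}\|^2=v_{n+1}^Tv_1=v_{n+1}^TP(A)v_1\le\|P(A)\|\,R\,\|v_{n+1}\|.$$
Choose
$$P(x)=C_n\!\left(\frac{\kappa+1-2\kappa x/\|H\|}{\kappa-1}\right)\Big/\,C_n\!\left(\frac{\kappa+1}{\kappa-1}\right).$$
The numerator has modulus at most $1$ on the spectrum of $A$, which proves the first inequality. The second is the standard bound $C_n(\frac{\kappa+1}{\kappa-1})\ge\frac12(\frac{\sqrt\kappa+1}{\sqrt\kappa-1})^n$.

**(b) and (c)** Let $S\subseteq[s,t)$ be a set of $n$ rounds whose Hessians are positive multiples of $H$. Put $v=\sum_{i\in S}\tilde\theta_i$. By (3) and (4),
$$\|v\|_H^2=\sum_{i\in S}\|\tilde\theta_i\|_H^2\le\|H\|\sum_{i\in S}(V_i-V_{i+1}).\tag{7}$$
The last sum is at most $R^2$, which proves (c).

By (2), $v^T\tilde\theta_t=nV_t$. The Cauchy–Schwarz inequality then gives
$$\|v\|^2\ge n^2V_t.\tag{8}$$
This holds for the sum of the errors at any $n$ rounds up to $t$.

For $S=S_a\cap I$, inequalities (7) and (8) yield
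$$\frac{|S_a\cap I|^2}{\kappa_a}\,V_t\le\sum_{i\in S_a\cap I}(V_i-V_{i+1}).$$
The sets $S_a$ are disjoint, so summing over $a$ gives $W(I)V_t\le V_s-V_t$. Multiplying over a maximizing partition in (1) gives $V_T\le e^{-\Gamma}R^2$. ∎

### C.2 Proof of Proposition 4

Write $\Delta=V_s-V_t$.

**(a)** Let $v_1,\dots,v_n$ be the errors at the given rounds, in order. Set
$$\Sigma=\sum_i\|v_i\|_H^2,\qquad w_i=\sum_{j\ge i}v_j,\qquad m=\max_i\|w_i\|_H .$$
By (4), $\Sigma\le\frac{1+\eta}{1-\eta}\|H\|\Delta\le3\|H\|\Delta$. If $v_i$ is the error in round $k$, then (3) gives
$$v_i^THw_{i+1}=v_i^T(H-c_kH_k)w_{i+1}\le\eta\,m\,\|v_i\|_H .$$
Expanding each $\|w_i\|_H^2$ therefore gives
$$m^2\le\Sigma+2\eta m\sqrt{n\Sigma}\le\Sigma+\tfrac12m^2+2\eta^2n\Sigma .$$
Hence $\|w_1\|_H^2\le6(1+2\eta^2n)\|H\|\Delta$. By (8), $\|w_1\|_H^2\ge\|H\|n^2V_t/\kappa$, and the claim follows.

**(b)** Let $v$ be the sum of the errors at the first rounds of the $n$ windows. For each $a$, choose one appearance of $H^{(a)}$ in each window, and let $v^{(a)}$ be the sum of the errors there.

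The difference $v^{(a)}-v$ is a sum of distinct increments of the algorithm. They are orthogonal, so $\|v^{(a)}-v\|^2\le\Delta$. By (7), $\|v^{(a)}\|_{H^{(a)}}^2\le\Delta$. Thus $\|v\|_{H^{(a)}}^2\le4\Delta$. Averaging over $a$ and using (8) gives $n^2V_t/\kappa\le4\Delta$. ∎

### C.3 Proof of Theorem 5

Call a round *nominal* if it is one of the $n$ rounds with $L_k=L$. Call a stack entry nominal if it was pushed in a nominal round. Fix an epoch, and let $\rho$ be as in Lemma 10.

*Nominal entries make true claims.* At a push we have $(1-\beta)\lambda(z_h)\le(1-\beta)b_h$ and $\lambda(\vartheta^+)\le0$. Also $z_{h+1}-\theta_k=\beta(\vartheta^+-\vartheta)$. If the round is nominal, smoothness gives
$$L(z_{h+1})\le\lambda(z_{h+1})+\tfrac12\bar L\|z_{h+1}-\theta_k\|^2\le b_{h+1}.$$
This does not require the claim of the entry below to be true.

*High entries make small claims.* Every push satisfies
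$$(h+1)(h+2)b_{h+1}\le h(h+1)b_h+2\bar L\|\vartheta^+-\vartheta\|^2 .$$
The entries on the stack come from distinct rounds. By (5) and (6), the squared increments of $\vartheta$ in the epoch sum to at most $\rho^2$. Hence $b_h\le2\bar L\rho^2/h^2$.

*A high nominal entry halves the squared error.* Suppose an entry at height $h\ge D$ is nominal. Strong convexity gives
$$\|z_h-\theta^*\|\le2\sqrt\kappa\,\rho/h\le\rho/4 .$$
The point $z_h$ is a convex combination of values of $\vartheta$ in this epoch, and $\|\vartheta-\hat\theta\|$ is nondecreasing by (6). Therefore $\|\vartheta-\hat\theta\|\ge\|z_h-\hat\theta\|\ge3\rho/4$. By (5), $\|\vartheta-\theta^*\|^2\le\rho^2/2$.

*Counting.* Define the score as the number of nominal entries on the stack minus the number of other entries. A nominal round either pushes a nominal entry or pops an entry with $L(z_h)\ge\lambda(z_h)>b_h$. Such an entry is not nominal, so in both cases the score rises by one. Any other round lowers the score by at most one.

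In each epoch, the number of nominal rounds minus the number of other rounds is thus at most the final score, which is at most $2D$. If a completed epoch has positive final score, more than $D$ of its $2D$ entries are nominal, so it halves the squared error.

Let $J$ be the number of completed epochs with positive final score. Allowing for one unfinished epoch, we obtain $2n-T\le2D(J+1)$. By Theorem 2 the other epochs do not increase the error, so $\|\hat\theta-\theta^*\|^2\le2^{-J}R^2$. ∎

## D Lower bound proofs

### D.1 The resisting oracle

We use the standard technique of choosing an orthonormal frame during the run (Nemirovsky, 1992; Carmon et al., 2020). In this appendix the rounds are numbered $1,\dots,T$.

Fix $x^*=(\ell_1,\dots,\ell_{T+1})$ with positive entries. For $x\in\mathbb R^{T+1}$, put
$$\xi_0=0,\qquad \xi_j=1-x_j/\ell_j,\qquad\text{so that}\qquad\|x-x^*\|^2=\sum_j\ell_j^2\xi_j^2 .$$
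Call $x$ a *$k$-query* if $x_j=0$, or equivalently $\xi_j=1$, for all $j\ge k$. Call a function $Q$ *silent* at a $k$-query $x$ if $\partial_jQ(x)=0$ for all $j>k$.

We take $\theta^*=Ux^*$, where $U$ has orthonormal columns $u_1,\dots,u_{T+1}$. After the method makes its $k$th query $\theta$, choose $u_k$ orthogonal to the earlier columns and to all queries so far. Then $x=U^T\theta$ is already determined, and it is a $k$-query.

In each construction below we select a function $Q_a$ that is silent at $x$. The value and gradient of the corresponding loss will be computable from $\theta$, $x$, $Ux$ and $U\nabla Q_a(x)$. These involve only $u_1,\dots,u_k$, so the answer is correct for every later choice of columns.

Finally, choose $u_{T+1}$ orthogonal to the earlier columns, to all queries and to $\hat\theta$. This is possible when $N\ge2T+2$, and it ensures
$$\|\hat\theta-\theta^*\|^2\ge\ell_{T+1}^2.\tag{9}$$

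### D.2 Proof of Theorem 6

Give the zero regressor to every round with $\kappa_a=\infty$. These rounds reveal nothing, and deleting them does not change $\Gamma$. If no round remains, (9) with $T=0$ proves the claim. So assume that $T\ge1$ and that every $\kappa_a$ is finite.

*The parameter.* From left to right, divide the rounds into maximal intervals $I_1,\dots,I_m$ with $W(I_s)\le1/576$. This is possible because $\kappa_a\ge576$. With $n_{a,s}=|S_a\cap I_s|$, set
$$\ell_k^2=\frac{144}{\kappa_a}\sum_{t\ge s}2^{-t}n_{a,t}\quad(k\in S_a\cap I_s),\qquad \ell_{T+1}^2=2^{-m}.$$
The numbers $\ell_k$ are nonincreasing along each $S_a$.

By the Cauchy–Schwarz inequality, $\sum_an_{a,s}n_{a,t}/\kappa_a\le1/576$. Hence $\sum_{k\in I_s}\ell_k^2\le2^{-s-1}$, and
$$r_k:=\sum_{j\ge k}\ell_j^2\le2^{1-s}\qquad(k\in I_s).\tag{10}$$

*The losses.* Fix $a$. Let $\pi(j)$ be the largest element of $S_a\cup\{0\}$ that is smaller than $j$, and put $c_j=\xi_j-\xi_{\pi(j)}$. Define
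$$Q_a(x)=\sum_{j\in S_a}\ell_j^2c_j^2+\frac{12}{\kappa_a}\sum_{j\notin S_a}\ell_j^2c_j^2,$$
where $1\le j\le T+1$. If $k\in S_a$ and $j>k$, then $\pi(j)\ge k$, so $c_j=0$ at every $k$-query. Thus $Q_a$ is silent in every round of $S_a$.

We claim that
$$\frac6{\kappa_a}\|x-x^*\|^2\le Q_a(x)\le6\|x-x^*\|^2.\tag{11}$$

For the upper bound, take $k\in S_a\cap I_s$ and consider the terms with $\pi(j)=k$. At most one has $j\in S_a$, and its coefficient is at most $\ell_k^2$. By (10), the others have total coefficient at most $24\cdot2^{-s}/\kappa_a\le\ell_k^2$. Using $c_j^2\le2\xi_j^2+2\xi_{\pi(j)}^2$ gives
$$Q_a(x)\le2\sum_j\ell_j^2\xi_j^2+4\sum_{k\in S_a}\ell_k^2\xi_k^2\le6\|x-x^*\|^2 .$$

For the lower bound, note that $\xi_j=c_j\mathbf 1[j\notin S_a]+\sum_{k\in S_a,\,k\le j}c_k$. Therefore
$$\|x-x^*\|^2\le2\sum_{j\notin S_a}\ell_j^2c_j^2+2\sum_{k,k'\in S_a}c_kc_{k'}\,r_{\max(k,k')} .$$
Put $\alpha_s=2^{-s/2}\sum_{k\in S_a\cap I_s}|c_k|$. By (10), and since $\sum_{d\in\mathbb Z}2^{-|d|/2}<6$, the second term is at most
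$$4\sum_{s,t}\alpha_s\alpha_t2^{-|s-t|/2}\le24\sum_s\alpha_s^2\le24\sum_s2^{-s}n_{a,s}\sum_{k\in S_a\cap I_s}c_k^2\le\frac{\kappa_a}6\sum_{k\in S_a}\ell_k^2c_k^2 .$$
This proves (11).

In the rounds of $S_a$, use the loss
$$\tfrac12Q_a(U^T\theta)+3\|\theta-UU^T\theta\|^2 .$$
It is a quadratic form in $\theta-\theta^*$. By (11), its Hessian $H$ has spectrum in $[6/\kappa_a,6]$. It is therefore a regression loss with $\phi=H^{1/2}$, and these regressors follow the pattern. Its value and gradient have the form required in Section D.1, so (9) applies.

*The error.* If $m=1$, then
$$R^2/\ell_{T+1}^2=1+144\,W(I_1)\le(1+W(I_1))^{144}\le e^{144\Gamma}.$$
If $m\ge2$, then $R^2\le1$ by (10). By maximality, the union of two consecutive intervals has $W>1/576$. Hence
$$\Gamma\ge\lfloor m/2\rfloor\log(1+1/576)\ge m/1731,$$
and $R^2/\ell_{T+1}^2\le2^m\le e^{1200\Gamma}$. ∎

### D.3 Proof of Corollary 7

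An interval of length $M=\lceil\sqrt{K\kappa}\rceil$ has $W\ge M^2/(K\kappa)\ge1$. By Theorem 3(b), each block of $M$ rounds halves $V$.

For the cyclic pattern, $|S_a\cap I|\le|I|/K+1$. Put $x=|I|/\sqrt{K\kappa}$. Since $K\le\kappa$, we have $W(I)\le x^2+x$, and so $\log(1+W(I))\le2x$. Thus $\Gamma\le2T/\sqrt{K\kappa}$. By Theorem 6, squared error $\epsilon R^2$ requires $T\ge\sqrt{K\kappa}\log(1/\epsilon)/2400$. ∎

### D.4 Concealing strong convexity

In Section D.2, each $Q_a$ had to be well conditioned. With nonquadratic losses, it suffices that the selected $Q_a$ be large at the query. Write $w_+$ for the coordinatewise positive part of $w$.

**Lemma 11.** *Let $\kappa\ge24$ and $\ell_{T+1}^2=\Sigma:=\sum_{j\le T}\ell_j^2$. Consider $K$ functions*
$$Q_a(x)=\|(A_a(x^*-x))_+\|^2,\qquad\|A_a\|\le1 .$$
*Suppose that for every $k\le T$ and every $k$-query $x$, some $Q_a$ is silent at $x$ and satisfies $Q_a(x)\ge288\,\Sigma/\kappa$. Then the conclusion of Theorem 8 holds for $T$ rounds with at most $K$ distinct losses.*

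*Proof.* Here $R^2=2\Sigma$. Put $\mu=6/\kappa\le1/4$ and $\delta=R\sqrt\mu$. Let $\varphi$ be the convex $C^1$ function that vanishes on $(-\infty,4\delta^2]$, has slope $1$ on $[5\delta^2,\infty)$, and is quadratic in between. Define
$$\psi_a(\theta)=\delta\sqrt{Q_a(U^T\theta)+\delta^2}+\mu\,\theta^{*T}\theta+\mu R\sqrt{\|\theta\|^2+R^2},$$
$$F_a(\theta)=\frac\mu2\|\theta-\theta^*\|^2+\varphi(\psi_a(\theta)).$$

The function $w\mapsto\sqrt{\|w_+\|^2+\delta^2}$ is convex. Its gradient $w_+/\sqrt{\|w_+\|^2+\delta^2}$ has norm at most $1$ and is $1/\delta$-Lipschitz. Hence $\psi_a$ is convex and $(1+\mu)$-smooth, with $\|\nabla\psi_a\|\le\delta+2\mu R\le2\delta$.

We have $0\le\varphi'\le1$, and $\varphi'$ is $\delta^{-2}$-Lipschitz. So $F_a$ is nonnegative and $\mu$-strongly convex, with smoothness constant at most $\mu+(1+\mu)+4\le6$. Also $\psi_a(\theta^*)=(2+\sqrt2)\delta^2<4\delta^2$, so $F_a(\theta^*)=0$.

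Answer each query with $F_a$, where $a$ is supplied by the hypothesis. Then $Q_a(x)\ge24\delta^2$. The last two terms of $\psi_a$ have a nonnegative sum, so $\psi_a(\theta)\ge5\delta^2$, where $\varphi$ has slope $1$. The terms linear in $\theta^*$ therefore cancel. At the query, $F_a$ has the same value and gradient as
$$\frac\mu2\|\theta\|^2+\mu R\sqrt{\|\theta\|^2+R^2}+\delta\sqrt{Q_a(U^T\theta)+\delta^2}-4\delta^2 .$$
This has the form required in Section D.1, and (9) gives squared error at least $R^2/2$. ∎

### D.5 Proof of Theorem 8

A method that uses fewer rounds can be padded with dummy queries. It therefore suffices to verify Lemma 11 for one sufficiently large $T$ in each case.

**(a)** Let $K=\lfloor\log_2\kappa\rfloor-16$ and $T=2^K-1$, so that $T\ge2^{-18}\kappa$. We use the binary decomposition of prefixes of Fenwick (1994).

The *level* of $j\in\{1,\dots,T\}$ is the position $a\in\{0,\dots,K-1\}$ of its lowest nonzero bit. For such $j$, put $\pi(j)=j-2^a$ and $\ell_j^2=(3/2)^a$. There are $2^{K-1-a}$ indices of level $a$, so $\Sigma\le2^{K+1}$. Define
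$$Q_a(x)=\frac12\sum_{j\text{ of level }a}\ell_j^2\,(\xi_j-\xi_{\pi(j)})_+^2 .$$
For fixed $a$, the terms involve disjoint sets of coordinates, and $\ell_{\pi(j)}\ge\ell_j$ whenever $\pi(j)\ne0$. Thus $\|A_a\|\le1$.

Let $x$ be a $k$-query. Along the path $k,\pi(k),\pi(\pi(k)),\dots$ down to $0$, the levels are distinct and the differences $\xi_j-\xi_{\pi(j)}$ sum to $1$. Since $\sum_{a\ge0}(2/3)^{a/2}<6$, some $j$ on the path satisfies $\ell_j(\xi_j-\xi_{\pi(j)})\ge1/6$. For its level $a$,
$$Q_a(x)\ge1/72\ge288\,\Sigma/\kappa,$$
where we used $\kappa\ge2^{K+16}$.

Moreover $j\le k<j+2^a$. Every $j'>k$ of level $a$ has $\pi(j')\ge j+2^a>k$, so its term has zero value and gradient. Hence $Q_a$ is silent at $x$.

**(b)** Set
$$r=\lfloor\tfrac18\log_2\kappa\rfloor,\qquad q=\left\lfloor\sqrt{\frac{\kappa}{1152\cdot4^Kr^{K-1}}}\right\rfloor,\qquad T=qr^{K-1}-1 .$$
For fixed $K$ and large $\kappa$, we have $r\ge2$, $r4^r\le4q$ and $T\ge c_K\sqrt\kappa\,(\log\kappa)^{(K-1)/2}$. Take $\ell_j=1$ for $j\le T$, so that $\Sigma=T$.

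Write indices in the mixed radix system with place values $P_0=1$ and $P_a=qr^{a-1}$ for $a\ge1$. The level of $j$ is the position $a$ of its lowest nonzero digit. Let $\pi(j)$ be $j$ with that digit set to zero. Define
$$Q_0=\frac14\sum_{j=1}^T(\xi_j-\xi_{j-1})_+^2,$$
$$Q_a=\frac1{8r}\sum_{j\text{ of level }a}\bigl(\xi_j-2\xi_{j-P_a}+\xi_{\pi(j)}\bigr)_+^2\qquad(1\le a<K).$$
The difference operator has norm at most $2$, so $\|A_0\|\le1$. For $a\ge1$, the unscaled matrix has absolute row sums at most $4$ and absolute column sums at most $\max(3,r-1)\le2r$. Thus $\|A_a\|\le1$.

*Choice of the loss.* Let $x$ be a $k$-query. Let $k_a$ be $k$ with its digits below position $a$ set to zero, and put $t_a=1-\xi_{k_a}$. Then $t_0=0$ and $t_K=1$.

Choose the largest $a<K$ with $t_a\le t_{a+1}/2$. It exists, since otherwise $t_0>0$. Maximality gives $t_{a+1}\ge2^{1-K}$, so
$$y:=\xi_{k_a}-\xi_{k_{a+1}}=t_{a+1}-t_a\ge2^{-K}.$$

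*Case $a=0$.* The function $Q_0$ is silent at every $k$-query. The number $y$ is a sum of fewer than $q$ consecutive differences, so $Q_0(x)\ge y^2/(4q)$.

*Case $a\ge1$.* We first check silence. Let $j>k$ have level $a$. If $\pi(j)>k$, all three values of $\xi$ in its term equal $1$, and the term vanishes. Otherwise $\pi(j)=k_{a+1}$, and either $j-P_a=k_a$ or $j-P_a>k$. The argument of the positive part is then $2t_a-t_{a+1}$ or $-t_{a+1}$, respectively. Both are nonpositive, so $Q_a$ is silent at $x$.

Next let $d<r$ be the digit of $k$ in position $a$. For $0\le i\le d$, put $y_i=\xi_{k_{a+1}+iP_a}-\xi_{k_{a+1}}$. Then $y_0=0$, $y_d=y$, and
$$y=\sum_{i=1}^d2^{d-i}(y_i-2y_{i-1}).$$
Each $y_i-2y_{i-1}$ is the argument of a term of $Q_a$. By the Cauchy–Schwarz inequality,
$$Q_a(x)\ge\frac{3y^2}{8r\,4^d}\ge\frac{y^2}{r4^r}\ge\frac{y^2}{4q}.$$

In both cases $Q_a(x)\ge4^{-K}/(4q)$. By the choice of $q$, this is at least $288\,\Sigma/\kappa$, and Lemma 11 applies. ∎
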